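\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short regret analysis of limited depth hierarchical optimistic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short regret analysis of LD-HOO}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Quinteiro, Melo and Santos for LD-HOO, a bandit algorithm for continuous action spaces. We read the upper confidence bound of a cell as a bound on the regret already incurred in that cell. This removes both the concentration inequality for suboptimal cells and the estimate of how often they are visited. The resulting bound is slightly stronger than the original. We also show that a tacit hypothesis of the original proof, that the infimum defining the near-optimality dimension is attained, cannot be dropped.
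\end{abstract}

\section{Introduction}

Monte Carlo tree search relies on a bandit algorithm to decide which action to try at each state \cite{kocsis}. When actions are continuous, a standard choice is \emph{hierarchical optimistic optimization} (HOO), due to Bubeck et al.\ \cite{bubeck}, which arranges the actions in a tree of cells and explores it with upper confidence bounds. Related methods include the zooming algorithm \cite{kleinberg}, HCT \cite{azar} and POO \cite{grill}.

Quinteiro, Melo and Santos \cite{quinteiro} introduced LD-HOO, which saves computation by stopping the tree at a depth $\hat H$. Their main theorem bounds its expected regret after $n$ rounds by
\begin{equation}\label{Eq:Original}
O\left(\rho^{\hat H}n+\rho^{-\hat H(d+1)}\log n+\hat H\max\{\rho^{\hat H(1-d)},\hat H\}\right),
\end{equation}
where $\rho$ is the rate at which cells shrink and $d$ is the near-optimality dimension. The proof adapts those for HOO and truncated HOO \cite[Theorems 6 and 8]{bubeck}. In all three, most of the work goes into showing that suboptimal cells are rarely visited.

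This paper contributes a proof that skips this work. The inequality ``the upper confidence bound of a cell is at least the optimal value'' can be rearranged into a bound on the \emph{realized} regret in that cell. We apply it once per cell, at the last optimistic visit, and sum over a partition of the action space. A last-visit bound on realized regret was used for model selection by Abbasi-Yadkori et al.\ \cite{abbasi}, and we combine it with a self-bounding step of the kind used by Zimmert and Seldin \cite{zimmert}. The only external result we need is Hoeffding's lemma.

\section{Background}

This section fixes the bandit model and states the probabilistic tool used in the proof.

\subsection{The stochastic bandit problem}

In round $t=1,2,\ldots$, a learner chooses an action $X_t\in\X$ and observes a reward $Y_t\in[0,1]$. Given the past and $X_t$, the reward has mean $f(X_t)$. The unknown function $f:\X\to[0,1]$ attains its maximum $f^*$ at $x^*$, and we write $\Delta(x)=f^*-f(x)$. The realized regret and the pseudo-regret are
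\begin{equation*}
\hat R_n=\sum_{t=1}^n(f^*-Y_t),\qquad R_n=\sum_{t=1}^n\Delta(X_t).
\end{equation*}
By the tower rule, $\mathbb{E}[\hat R_n]=\EE{R_n}$. Logarithms are natural, and all sets and maps are taken to be measurable.

\subsection{Hoeffding's lemma}

If a random variable $V$ has mean zero and takes values in an interval of length one, then $\mathbb{E}[e^{\lambda V}]\leq e^{\lambda^2/8}$ for every real $\lambda$ \cite{hoeffding}.

\section{Limited Depth Hierarchical Optimistic Optimization}

LD-HOO takes as input constants $\nu_1>0$ and $\rho\in(0,1)$, an integer $\hat H\geq1$, and an infinite binary tree of cells. The root has depth $0$ and cell $\X$, and the cell $\X_c$ of each node $c$ is the disjoint union of the cells of its two children. For a node $c$ of depth $h$, let $w_c=\nu_1\rho^h$.

Let $T_c(t)$ be the number of rounds $\tau<t$ with $X_\tau\in\X_c$, and let $\hat\mu_c(t)$ be the average reward in those rounds. The upper confidence bound of $c$ is
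\begin{equation*}
u_c(t)=\hat\mu_c(t)+\sqrt{\frac{2\log t}{T_c(t)}}+w_c,
\end{equation*}
with $u_c(t)=+\infty$ if $T_c(t)=0$. The algorithm stores a finite tree $\T_t$, where $\T_1$ is the root alone. Round $t$ goes as follows.
\begin{enumerate}
\item Set $b_c(t)=u_c(t)$ at the leaves of $\T_t$ and, at its other nodes,
\begin{equation}\label{Eq:b}
b_c(t)=\min\Big\{u_c(t),\ \max_{c'\text{ child of }c}b_{c'}(t)\Big\}.
\end{equation}
\item Walk from the root to a leaf of $\T_t$, always moving to a child with the largest $b$-value. We call this walk the \emph{path} of the round.
\item Play any action in the cell of that leaf. If the leaf has depth less than $\hat H$, add its two children to the tree.
\end{enumerate}
In particular, at most one path ever ends at a given node of depth less than $\hat H$.

The assumptions are those of \cite{quinteiro}. The first two concern the cells.

\begin{assumption}\label{Ass:Metric}
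There is a symmetric map $\ell:\X\times\X\to[0,\infty)$ that vanishes exactly on the diagonal. Diameters and open balls are taken with respect to $\ell$.
\end{assumption}

\begin{assumption}\label{Ass:Cells}
For some $\nu_2>0$, every cell of depth $h\geq0$ has diameter at most $\nu_1\rho^h$ and contains an open ball of radius $\nu_2\rho^h$. At each depth, these balls are pairwise disjoint.
\end{assumption}

\subsection{Regret analysis}

The third assumption is the weak Lipschitz condition of \cite{bubeck}.

\begin{assumption}\label{Ass:Smooth}
Any $x,x'\in\X$ satisfy $\Delta(x')\leq\Delta(x)+\max\{\Delta(x),\ell(x,x')\}$.
\end{assumption}

\begin{definition}[Near-optimality dimension]
Let $\N(\eps)$ be the largest number of disjoint open balls of radius $\eps$ contained in $\{x:\Delta(x)\leq4\nu_1\eps/\nu_2\}$. An exponent $d\geq0$ is \emph{admissible}, with constant $C$, if
\begin{equation}\label{Eq:Packing}
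\N(\eps)\leq C\eps^{-d}\qquad\text{for all }0<\eps\leq\nu_2.
\end{equation}
The $(4\nu_1/\nu_2,\nu_2)$-\emph{near-optimality dimension} is the infimum of the admissible exponents.
\end{definition}

Quinteiro et al.\ take \eqref{Eq:Packing} to hold at the dimension itself, in the first step of their proof. We state the theorem for every admissible exponent, which covers that case and every exponent above the dimension. Appendix~\ref{App:Infimum} shows that \eqref{Eq:Original} can be false at a dimension that is not admissible.

\begin{theorem}\label{Theo:Regret}
Let Assumptions~\ref{Ass:Metric}--\ref{Ass:Smooth} hold, and let $d$ be admissible with constant $C$. There is $K=K(C,d,\nu_1,\nu_2,\rho)$ such that, for all integers $n\geq1$ and $1\leq L\leq\hat H$, LD-HOO satisfies
\begin{equation*}
\EE{R_n}\leq K\left(\rho^Ln+\rho^{-L(d+1)}\log n+1\right).
\end{equation*}
The choice $L=\hat H$ gives \eqref{Eq:Original}.
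\end{theorem}

\begin{proof}
The realized regret in cell $\X_c$ before round $t$ is
\begin{equation*}
S_c(t)=\sum_{\tau<t}(f^*-Y_\tau)\II{X_\tau\in\X_c}.
\end{equation*}
Multiplying the definition of $u_c(t)$ by $T_c(t)$ shows that
\begin{equation}\label{Eq:Key}
u_c(t)\geq f^*\quad\Longleftrightarrow\quad S_c(t)\leq w_cT_c(t)+\sqrt{2T_c(t)\log t},
\end{equation}
both sides being true if $T_c(t)=0$. Call round $t$ \emph{optimistic} if $u_c(t)\geq f^*$ for every node $c$ on its path. We show that nearly all rounds are optimistic, sum \eqref{Eq:Key} over a partition, and count the cells of that partition.

\paragraph*{First step.}
Round $1$ is optimistic. Fix $t\geq2$ and a node $c$ with $x^*\in\X_c$. Assumption~\ref{Ass:Smooth} with $x=x^*$, together with the diameter bound, gives
\begin{equation}\label{Eq:Local}
\Delta\leq w_c\quad\text{on }\X_c.
\end{equation}
Hence $S_c(t)\leq w_cT_c(t)+M$, where $M=\sum_{\tau<t}(f(X_\tau)-Y_\tau)\II{X_\tau\in\X_c}$. By \eqref{Eq:Key}, $u_c(t)<f^*$ therefore requires $M>\sqrt{2T_c(t)\log t}$.

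Applying Hoeffding's lemma to one round at a time, given the past and the action, yields $\mathbb{E}[\exp(\lambda M-\lambda^2T_c(t)/8)]\leq1$. For $1\leq k<t$, Markov's inequality with $\lambda=4\sqrt{2\log t/k}$ gives
\begin{equation*}
\PP{T_c(t)=k,\ M>\sqrt{2k\log t}}\leq e^{-8\log t+4\log t}=t^{-4}.
\end{equation*}
The tree $\T_t$ has depth less than $t$. By a union bound over $k$ and over the depth of $c$, with probability at least $1-t^{-2}$ all nodes of $\T_t$ whose cells contain $x^*$ have $u_c(t)\geq f^*$.

These nodes form a branch from the root to a leaf. On the event above, applying \eqref{Eq:b} upwards along this branch gives $b_{\rm root}(t)\geq f^*$. Also by \eqref{Eq:b}, the $b$-values do not decrease along the path of the round, and $u_c(t)\geq b_c(t)$, so the round is optimistic. The expected number of non-optimistic rounds is thus at most $\sum_{t\geq2}t^{-2}<1$.

\paragraph*{Second step.}
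Call a node $c$ \emph{near-optimal} if $\Delta(x)\leq2w_c$ for some $x\in\X_c$. Starting from the root, keep splitting near-optimal nodes of depth less than $L$, and let $\Q$ be the set of leaves obtained. This set is deterministic and its cells partition $\X$. Each $c\in\Q$ has depth $L$ or is not near-optimal, so
\begin{equation}\label{Eq:Width}
w_c\leq\tfrac12\Delta(x)+\nu_1\rho^L\qquad\text{for all }x\in\X_c.
\end{equation}

Call a round \emph{regular} if it is optimistic and its path meets $\Q$. Let $Z$ count the irregular rounds among the first $n$. A path that misses $\Q$ ends at one of the $|\Q|-1$ split nodes, and at most one path ends at each of them. With the first step, this gives $\EE{Z}\leq|\Q|$.

Fix $c\in\Q$, and let $t\leq n$ be the last regular round with $X_t\in\X_c$. Its path passes through $c$, so the inequality on the right of \eqref{Eq:Key} holds. If there is no such round, take $t=1$, for which that inequality is trivial. Since $\sqrt{2T\log n}\leq\frac12w_cT+(\log n)/w_c$ for all $T\geq0$, we get
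\begin{equation*}
S_c(t)\leq\tfrac32w_cT_c(n+1)+\frac{\log n}{w_c}.
\end{equation*}
Only round $t$ and irregular rounds with actions in $\X_c$ can contribute to $S_c(n+1)-S_c(t)$, each by at most $1$. Summing over $\Q$, we obtain for every outcome
\begin{equation*}
\hat R_n\leq\frac32\sum_{c\in\Q}w_cT_c(n+1)+\sum_{c\in\Q}\left(1+\frac{\log n}{w_c}\right)+Z.
\end{equation*}
By \eqref{Eq:Width} applied to each action played, the first sum is at most $\frac12R_n+\nu_1\rho^Ln$. We take expectations, use $\mathbb{E}[\hat R_n]=\EE{R_n}$, and move $\frac34\EE{R_n}$ to the left to get
\begin{equation}\label{Eq:Partition}
\EE{R_n}\leq6\nu_1\rho^Ln+4\sum_{c\in\Q}\left(2+\frac{\log n}{w_c}\right).
\end{equation}

\paragraph*{Third step.}
Let $N_h$ be the number of near-optimal nodes of depth $h$. The root is near-optimal, so every node of $\Q$ is a child of a near-optimal node of depth less than $L$. Then \eqref{Eq:Partition} gives
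\begin{equation}\label{Eq:Explicit}
\EE{R_n}\leq6\nu_1\rho^Ln+8\sum_{h=0}^{L-1}N_h\left(2+\frac{\log n}{\nu_1\rho^{h+1}}\right).
\end{equation}
By Assumptions~\ref{Ass:Cells} and~\ref{Ass:Smooth}, $\Delta\leq4\nu_1\rho^h$ throughout each near-optimal cell of depth $h$. These cells contain disjoint balls of radius $\nu_2\rho^h$, so $N_h\leq C(\nu_2\rho^h)^{-d}$ by \eqref{Eq:Packing}. For $n\geq2$, the sum in \eqref{Eq:Explicit} is therefore at most a constant times the geometric sum $\sum_{h<L}\rho^{-h(d+1)}\log n$, which is $O(\rho^{-L(d+1)}\log n)$. For $n=1$, we have $R_1\leq1$.\qed
\end{proof}

Since $L$ is free, the rate in \cite[Corollary 1]{quinteiro} holds for every sufficiently large depth limit, so $\hat H$ need not be tuned to $d$.

\begin{corollary}\label{Cor:Rate}
In the setting of Theorem~\ref{Theo:Regret}, let $n\geq2$ and $\eps=(\log n/n)^{1/(d+2)}$. If $\rho^{\hat H}\leq a\eps$ for a constant $a$, then
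\begin{equation*}
\EE{R_n}\in O\left(n^{\frac{d+1}{d+2}}(\log n)^{\frac1{d+2}}\right).
\end{equation*}
\end{corollary}

\begin{proof}
Take $L=\min\{\hat H,\lceil\log\eps/\log\rho\rceil\}$. Then $\rho\eps\leq\rho^L\leq\max\{1,a\}\eps$, and each term in Theorem~\ref{Theo:Regret} is $O(n\eps)$.\qed
\end{proof}

\subsection{Comparison with other analyses}

The tail bound along the optimal branch, the threshold $2w_c$ and the packing argument all come from Bubeck et al.\ \cite{bubeck}, and are proved above for completeness. The simplification lies in the second step, which makes three parts of the proofs in \cite{bubeck,quinteiro} unnecessary:
\begin{itemize}
\item the tail bound for suboptimal nodes \cite[Lemma 3]{quinteiro};
\item the bound on the expected number of visits to a suboptimal node, obtained by a case analysis from the point where its branch leaves the optimal one \cite[Lemmas 1 and 5]{quinteiro};
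\item the division of the regret into three terms, each with its own estimate.
\end{itemize}
Another common route, taken for the zooming algorithm and for HCT \cite{kleinberg,azar}, is to condition on all confidence intervals being valid. It needs two-sided concentration at every sampled node, and it still has to bound visit counts. The proof above uses one tail on one branch. It also pays for each failure of optimism once, rather than once per suboptimal node, which is why the last term of \eqref{Eq:Original} does not arise.

The shorter argument needs less smoothness as well. The derivation of \eqref{Eq:Explicit} uses the assumptions only through \eqref{Eq:Local}, for the cells containing $x^*$. This is the local smoothness condition of Grill et al.\ \cite{grill}. They state that the regret bound of HOO holds under it, but Shang et al.\ \cite{shang} later pointed out that this was not known.

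The proof above supplies that bound. HOO as defined in \cite{bubeck} has no depth limit, starts with the root expanded, uses $\log(t-1)$ in round $t$, and records a round at $c$ only if its path passes through $c$. Replace $\II{X_\tau\in\X_c}$ throughout by the indicator of that event. In the first step, nodes of depth $t$ or more have $u_c(t)=+\infty$, and the failure probabilities sum to at most $\sum_{t\geq2}t/(t-1)^3<3$. In the second step, a round recorded at no node of $\Q$ is irregular, so $Z$ pays for it. Thus \eqref{Eq:Explicit} holds for HOO and every $L\geq1$, with $8$ added on the right. The rate of Corollary~\ref{Cor:Rate} follows whenever $N_h\in O(\rho^{-hd})$.

\section{Conclusion}

We proved the regret bound for LD-HOO by rearranging its confidence bounds and summing them over one partition, without estimating how often any cell is visited. The argument relies on the rewards being stationary. A natural question is whether it extends to the tree search algorithm LD-HOOT of \cite{quinteiro}, where the rewards seen at a state change as the bandits below it learn.

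\begin{thebibliography}{10}

\bibitem{abbasi}
Abbasi-Yadkori, Y., Pacchiano, A., Phan, M.: Regret balancing for bandit and RL model selection. arXiv:2006.05491 (2020)

\bibitem{azar}
Azar, M.G., Lazaric, A., Brunskill, E.: Online stochastic optimization under correlated bandit feedback. In: Proc.\ 31st Int.\ Conf.\ Machine Learning (2014)

\bibitem{bubeck}
Bubeck, S., Munos, R., Stoltz, G., Szepesv\'ari, C.: $\mathcal{X}$-armed bandits. J.\ Machine Learning Res.\ \textbf{12}, 1655--1695 (2011)

\bibitem{grill}
Grill, J.B., Valko, M., Munos, R.: Black-box optimization of noisy functions with unknown smoothness. In: Adv.\ Neural Information Processing Systems 28, pp.\ 667--675 (2015)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J.\ American Statistical Association \textbf{58}, 13--30 (1963)

\bibitem{kleinberg}
Kleinberg, R., Slivkins, A., Upfal, E.: Multi-armed bandits in metric spaces. In: Proc.\ 40th ACM Symp.\ Theory of Computing (2008)

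\bibitem{kocsis}
Kocsis, L., Szepesv\'ari, C.: Bandit based Monte-Carlo planning. In: Proc.\ 17th European Conf.\ Machine Learning, pp.\ 282--293 (2006)

\bibitem{quinteiro}
Quinteiro, R., Melo, F.S., Santos, P.A.: Limited depth bandit-based strategy for Monte Carlo planning in continuous action spaces. arXiv:2106.15594 (2021)

\bibitem{shang}
Shang, X., Kaufmann, E., Valko, M.: General parallel optimization without a metric. In: Proc.\ 30th Int.\ Conf.\ Algorithmic Learning Theory, pp.\ 762--788 (2019)

\bibitem{zimmert}
Zimmert, J., Seldin, Y.: Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. J.\ Machine Learning Res.\ \textbf{22}(28), 1--49 (2021)

\end{thebibliography}

\appendix

\section{The Exponent Must Be Admissible}\label{App:Infimum}

This appendix justifies the wording of Theorem~\ref{Theo:Regret} and plays no part in its proof.

\begin{proposition}
There is a problem satisfying Assumptions~\ref{Ass:Metric}--\ref{Ass:Smooth}, with near-optimality dimension $0$, on which LD-HOO violates \eqref{Eq:Original} with $d=0$.
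\end{proposition}

\begin{proof}
We construct the problem and then bound the regret from below.

\paragraph*{First step.}
Let $\X$ be the set of binary sequences $(x_1,x_2,\ldots)$, where a cell of depth $h$ fixes the first $h$ digits. Let $\ell(x,x')=2^{-p}$, where $p$ is the length of the longest common prefix. Assumptions~\ref{Ass:Metric} and~\ref{Ass:Cells} hold with $\nu_1=\nu_2=1$ and $\rho=1/2$. Set $g(i)=4i$ if $i$ is a perfect square and $g(i)=i$ otherwise, and define
\begin{equation*}
\Delta(x)=\sup_{i\geq1}x_i2^{-g(i)-1},\qquad f=1-\Delta,\qquad Y_t=f(X_t).
\end{equation*}
The zero sequence is the only maximizer. Since $g(i)\geq i$, we have $\Delta(x')\leq\max\{\Delta(x),\ell(x,x')\}$, which implies Assumption~\ref{Ass:Smooth}.

For $2^{-h-1}<\eps\leq2^{-h}$, the open balls of radius $\eps$ are the cells of depth $h+1$, and $\Delta(x)\leq4\eps$ forces $x_i=0$ at every non-square $i\leq h-4$. Hence $\N(\eps)\leq2^{\sqrt h+5}$. Every positive exponent is admissible, so the dimension is $0$.

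\paragraph*{Second step.}
For a large integer $m$, put
\begin{equation*}
h=36m^2+1,\qquad\eta=2^{-h-1},\qquad\hat H=h+2m,\qquad n=4^{\hat H}.
\end{equation*}
With $d=0$, the bound \eqref{Eq:Original} is $O(m^22^{\hat H})$. It suffices to show that $R_n\geq2^{\hat H+m-1}$.

Exactly $3m$ positions $i\leq h$ have $g(i)>h$, namely the squares $k^2$ with $3m<k\leq6m$. So $\{\Delta<\eta\}$ is a union of $2^{3m}$ cells of depth $h$. Call their siblings the \emph{exit cells}. We have $\Delta=\eta$ on each exit cell. If a cell $\X_c$ of depth $k\leq h$ contains an exit cell, then $\Delta\leq2^{-k-1}$ on $\X_c$, and so $u_c(t)\geq1+2^{-k-1}\geq1+\eta$ for all $t$.

Suppose that $b_{\rm root}(t)<1+\eta$ for some $t\leq n$, necessarily with $t\geq2$. By \eqref{Eq:b}, every branch of $\T_t$ has a node $c$ with $u_c(t)<1+\eta$. On the branch of a point in an exit cell, this node must lie inside that exit cell. There $\hat\mu_c(t)=1-\eta$, so $\sqrt{2\log t/T_c(t)}<2\eta$ and $T_c(t)>1/(4\eta^2)$. Summing over the exit cells gives $R_n\geq2^{3m}/(4\eta)=2^{\hat H+m-1}$.

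Otherwise, in each round $t\leq n$, every node on the path has $u_c(t)\geq1+\eta$. At depth $h+2$, where $w_c=\eta/2$, this requires $T_c(t)\leq8\eta^{-2}\log n$. The set $\{\Delta<\eta\}$ consists of $2^{3m+2}$ cells of that depth, and fewer than $2^{h+2}$ paths end at a smaller depth. The number of rounds with $\Delta(X_t)<\eta$ is therefore at most
\begin{equation*}
2^{3m+2}\left(1+8\eta^{-2}\log n\right)+2^{h+2}\in O(m^22^{-m}n).
\end{equation*}
For large $m$ this is less than $n/2$, and $R_n\geq n\eta/2=2^{\hat H+2m-2}\geq2^{\hat H+m-1}$.\qed
\end{proof}

\end{document}
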